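# SHARP WORST-CASE RATES OF $r^{\text{th}}$-MEAN CONVERGENCE IN ADAPTIVE FILTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm $h_{k+1}=h_k+k^{-\alpha}(b_k-A_kh_k)$ in $\mathbb R^d$, where the $A_k$ are symmetric and positive semi-definite with a positive definite mean. The only dependence assumption is that centred sums of $n$ consecutive data have $L_\delta$ norm $O(\sqrt n)$ for some $\delta\ge2$. For bounded $A_k$, $d\ge2$, $0<\alpha<1$ and $1\le r\le\delta$, we determine the worst-case $r^{\text{th}}$-mean error up to a constant factor. The rate $k^{-\alpha/2}$ holds for
$$r<r_*=\frac{\delta(1+\alpha)}{\max\{1+3\alpha,\;4-2\alpha\}}$$
and can fail for $r>r_*$. This threshold exceeds that of Kouritzin (1994) for every $\alpha<1$. In the same setting, convergence in $\delta^{\text{th}}$ mean is guaranteed if and only if $\alpha>3/5$. We also treat $\alpha=1$. For $\delta>2$ and unbounded $A_k$ with a sufficiently large exponential moment of $\|A_k\|^{1/\alpha}$, we find the worst-case exponent of $k$.

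KEY WORDS: Adaptive filtering, $r^{\text{th}}$-mean convergence, dependent data, lower bounds

## 1 INTRODUCTION

The recursion
$$h_{k+1}=h_k+\mu_k(b_k-A_kh_k),\qquad \mu_k=k^{-\alpha},\quad 0<\alpha\le1, \tag{1}$$
estimates the solution $h_*$ of $(EA_k)h=Eb_k$ from one stream of dependent observations. Its best-known instance is the least mean squares (LMS) filter, in which
$$A_k=X_kX_k^T,\qquad b_k=X_ky_k. \tag{2}$$
We ask how fast the moments of $h_k-h_*$ decay when nothing is known about the dependence except a moment bound for partial sums.

Watanabe [9] obtained $r^{\text{th}}$-mean rates for $\alpha=1$ under mixing conditions, and Gerencsér [4] obtained them for algorithms with resetting. The closest work is that of Kouritzin [6], whose only dependence assumption is a Khintchine-type inequality of order $\delta$ for weighted sums of the centred data. For $\alpha<1$ and bounded $A_k$ he proved $E^{1/r}\|h_k-h_*\|^r=O(\mu_k^{1/2})$ when
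$$\frac\delta r\ge1+M_\alpha,\qquad M_\alpha=\max\Big\{\Big\lceil\frac{2(1-\alpha)}\alpha\Big\rceil,\Big\lfloor\frac4{3\alpha}\Big\rfloor\Big\}. \tag{3}$$
For unbounded, identically distributed $A_k$ he required strict inequality in (3) and an exponential moment of $\|A_k\|^{(1+\epsilon)/\alpha}$.

Later moment bounds use more structure. Guo and Ljung [5] prove exponential stability of the underlying matrix products under mixing conditions. Durmus, Moulines, Naumov, Samsonov and Wai [3] obtain the rate $\mu_k^{1/2}$, even for non-symmetric matrices, when the data come from a Markov chain with a strong drift condition. Chandak, Yadav, Özgür and Bambos [1] allow heavy tails or long memory, but only in an additive noise. Kouritzin and Sadeghi [7] work from partial-sum hypotheses, but their rates are almost sure. To our knowledge, (3) has remained the best range under the hypotheses of [6], and no matching lower bounds were known.

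We show that for $d\ge2$ the correct replacement for $1+M_\alpha$ is
$$\frac{\delta}{r_*}=\frac{\max\{1+3\alpha,\;4-2\alpha\}}{1+\alpha}. \tag{4}$$
This quantity stays below $4$, whereas $M_\alpha\to\infty$ as $\alpha\to0$.

| $\alpha$ | $1/10$ | $1/3$ | $1/2$ | $3/5$ | $4/5$ |
|---|---|---|---|---|---|
| $1+M_\alpha$ | $19$ | $5$ | $3$ | $3$ | $2$ |
| $\delta/r_*$ | $38/11$ | $5/2$ | $2$ | $7/4$ | $17/9$ |

For bounded $A_k$ and $\alpha<1$ we also find the worst-case rate for all $r$ between $r_*$ and $\delta$. It turns out that square-summable gains do not ensure mean-square stability. For every $\alpha<3/5$ there are bounded, stationary, ergodic data in $\mathbb R^2$ with summable covariances for which $\sup_kE\|h_k\|^2=\infty$.

The induction in [6] loses moments at each step. We instead estimate the accumulated noise and the homogeneous products separately, and combine them by one use of Hölder's inequality. Both estimates rest on the fact that a homogeneous trajectory can turn only by losing length. The deterministic block inequality expressing this fact is a classical persistent-excitation estimate; see Weiss and Mitra [10] and the references in [2]. Chitour, Mason and Prandi [2] proved its continuous-time form sharp by planar examples. Our lower bounds use a random planar rotation with the noise aligned to it.

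Section 2 states the results. Section 3 proves the upper bounds from lemmas established in Section 4. Section 5 constructs the data that attain them.

## 2 MAIN RESULTS

Let $\|\cdot\|$ denote the Euclidean norm and the associated operator norm, and write $\|\xi\|_s=E^{1/s}\|\xi\|^s$. Fix non-random $h_1,h_*\in\mathbb R^d$ and a symmetric positive definite matrix $A_*$ with least eigenvalue $\lambda$. Put $z_k=b_k-A_kh_*$. The following conditions involve real constants $p,q\ge2$ and $c_0,\beta>0$.

**(C1)** Every $A_k$ is symmetric and positive semi-definite.

**(C2)** For every finite interval $J$ of positive integers,
$$\Big\|\sum_{j\in J}(A_j-A_*)\Big\|_p\le c_0|J|^{1/2},\qquad \Big\|\sum_{j\in J}z_j\Big\|_q\le c_0|J|^{1/2}.$$

**(C3)** $\|A_k\|\le c_0$ almost surely for all $k$.

**(C3′)** $E\exp(\beta\|A_k\|^{1/\alpha})\le c_0$ for all $k$.

Our lower bounds hold even under the weighted form of (C2):

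**(C2w)** For all finitely supported real sequences $(f_j)$, both $\|\sum f_j(A_j-A_*)\|_p$ and $\|\sum f_jz_j\|_q$ are at most $c_0(\sum f_j^2)^{1/2}$.

**Remark 1** The hypotheses of both main results of [6] imply (C1) and (C2w) with $p=q=\delta$. Proposition 4 of [6] also assumes (C3). Proposition 2 of [6] assumes $\delta>2$ and a tail condition that implies (C3′) for every $\beta$, with $c_0$ depending on $\beta$. Propositions 2 and 3 below need neither weights nor identical distributions.

We use the following notation.

**(A)** $\theta=p(1/r-1/q)$ and $\rho_k=k^{-(1+\alpha)/4}$.

**(B)** $\gamma_k=k^{-\alpha/2}$ if $\alpha<1$, and $\gamma_k=k^{-\min\{\lambda,1/2\}}$ if $\alpha=1$.

**(C)** $G_k=k^{(3-5\alpha)/4}$ if $\alpha<3/5$, $G_k=(\log 2k)^{3/4}$ if $\alpha=3/5$, and $G_k=1$ if $\alpha>3/5$.

**(D)** $\phi(x)=\log\max\{1,x^{-\alpha}-1\}$, $\kappa=\int_0^\infty\phi(x)\,dx<\infty$ and $\psi=\theta-p\kappa/\beta$.

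**Proposition 2** *Assume (C1), (C2), (C3) and $1\le r\le q$. Then*
$$\|h_k-h_*\|_r\le C\,\Gamma_k,\qquad \Gamma_k=\gamma_k+G_k\rho_k^{\theta},\qquad k\ge1, \tag{5}$$
*except that the bound is multiplied by $(\log2k)^{1+2\theta}$ when $\alpha=1$ and $2\lambda=\min\{1,\theta\}$. The constant depends only on $d,\alpha,p,q,r,c_0,A_*$ and $\|h_1-h_*\|$.*

**Proposition 3** *Assume (C1), (C2), (C3′), $p,q>2$, $r\ge1$ and $\psi>0$. Then, for every $\epsilon>0$,*
$$\|h_k-h_*\|_r\le C\big(\gamma_k+k^\epsilon G_k\rho_k^\theta+k^\epsilon\rho_k^\psi\big),\qquad k\ge1, \tag{6}$$
*except that the bound is multiplied by $(\log2k)^{1+2\theta}$ when $\alpha=1$ and $\lambda=1/2$. The constant now also depends on $\beta$ and $\epsilon$.*

Call the data *admissible* if they satisfy (C1), (C2w) and (C3), the $A_j$ are identically distributed, $EA_j=A_*$ and $Ez_j=0$.

**Proposition 4** *Let $d\ge2$, $1\le r\le q$, $A_*=\lambda I$ and $h_1=h_*=0$. There are constants $c_0,c>0$, independent of $k$, for which the following hold.*

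*(i) For each large $k$ there are admissible data with $\|h_k\|_r\ge c\Gamma_k$.*

*(ii) For each positive sequence $\epsilon_k\to0$ there is a single admissible data sequence with $\limsup_k\|h_k\|_r/(\epsilon_k\Gamma_k)=\infty$. If $\alpha\ne3/5$, it can be taken strictly stationary and ergodic.*

*(iii) For each $\epsilon>0$ and each large $k$ there are data satisfying (C1), (C2w) and (C3′) with $\|h_k\|_r\ge k^{-\epsilon}\rho_k^\psi$, whatever the sign of $\psi$.*

Thus, for $d\ge2$, the order in (5) is exact and none of the three exponents in (6) can be improved. We do not determine the exact logarithmic factors in the exceptional cases at $\alpha=1$, or the factors smaller than a power of $k$ in (6).

**Corollary 5** *Let $\alpha<1$, $p=q=\delta$ and $r\ge1$, and define $r_*$ by (4). Assume (C1) and (C2). Assume also either (C3), or that $\delta>2$ and (C3′) holds for every $\beta$. Then*
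$$\|h_k-h_*\|_r=O(\mu_k^{1/2}) \tag{7}$$
*for $r<r_*$. Under (C3), this also holds at $r=r_*$ if $\alpha\neq3/5$. For $d\ge2$, (7) fails for some admissible data whenever $r>r_*$, and also when $r=r_*$ and $\alpha=3/5$.*

For $\alpha=1$, Proposition 4 shows that the restriction $r\le\delta/2$ in [6] is necessary for the rate $k^{-1/2}$. When $\lambda<1/2$, [6] gives the rates $k^{-\eta}$, $\eta<\lambda$, in that range. Under the same hypotheses, Propositions 2 and 3 give $k^{-\lambda}$ itself for all $1\le r<\delta/(1+2\lambda)$.

**Corollary 6** *Under (C1), (C2) and (C3), $\|h_k-h_*\|_q\to0$ if $\alpha>3/5$. If $\alpha\le3/5$ and $d\ge2$, there are admissible data with $\sup_k\|h_k\|_q=\infty$.*

The exponent $3/5$ does not occur in one dimension.

**Proposition 7** *Let $d=1$, $\alpha<1$, $q>2$ and $1\le r\le q$, and put $H_k=(\sum_{j\le k}\mu_j^2)^{1/2}$. Under (C1), (C2w) and (C3),*
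$$\|h_k-h_*\|_r\le C(\gamma_k+H_kk^{-\theta/2}).$$
*This order is attained in the sense of Proposition 4(i).*

**Example 1** Assume (C1), (C3), $EA_k=A_*$ and $Ez_k=0$. Suppose that every entry $\xi_k$ of $A_k$ and $b_k$ satisfies $\sum_{\nu\ge0}\sup_l|\mathrm{Cov}(\xi_l,\xi_{l+\nu})|<\infty$. Then (C2) holds with $p=q=2$. In this setting [6] gives an $L_1$ rate for $\alpha>2/3$. We obtain (7) in $L_1$ for $1/2\le\alpha<1$, convergence in $L_1$ for $\alpha>1/3$, and mean-square convergence for $\alpha>3/5$. Remark 13 shows that the mean square can be unbounded for every $\alpha<3/5$.

**Example 2** Assume (C1) and (C3), and suppose that (C2) holds with a fixed $q$ and every $p$. For the matrices this is the case when they have mean $A_*$ and are geometrically strongly mixing [6, Corollary 11]. Then (7) holds for all $\alpha<1$ and all $1\le r<q$.

## 3 PROOF OF THE UPPER BOUNDS

The letters $C,c$ denote positive constants that are independent of the time indices and may change from line to line. Three more definitions are needed.

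**(E)** $g_k=h_k-h_*$, $A_j'=A_j1\{\mu_j\|A_j\|\le1\}$, and
$$R=\sup\{\|A_j\|^{1/\alpha}:\ j\ge1,\ \|A_j\|^{1/\alpha}>j\},\qquad\sup\emptyset=0.$$

**(F)** $\Phi_{j,k}=(I-\mu_{k-1}A'_{k-1})\cdots(I-\mu_jA_j')$, with $\Phi_{k,k}=I$, and
$$W_{j,k}=\sum_{l=j}^{k-1}\mu_l\Phi_{l+1,k}z_l.$$

**(G)** For Proposition 2 put $t=q$. For Proposition 3, first replace $p,q$ by slightly smaller numbers, still greater than $2$, and recompute $\theta$. Then choose $t>r$ with $1/t$ slightly larger than $1/q+\kappa/\beta$. In both cases put $\chi=p(1/r-1/t)\le\theta$. These working exponents are used throughout Sections 3 and 4.

In the first case $\chi=\theta$. In the second, $\theta$ and $\chi>0$ can be made as close as we wish to the original $\theta$ and $\psi$, and we arrange that $\chi\ne2\lambda$.

Every $\Phi_{j,k}$ has norm at most one. Since $A_l'=A_l$ for $l\ge R$, we have for $k\ge j$
$$g_k=\Phi_{j,k}g_j+W_{j,k}\qquad\text{on }\{R\le j\}. \tag{8}$$

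**Proof of Propositions 2 and 3** By (G), it suffices to prove
$$\|g_k\|_r\le C(\gamma_k+G_k\rho_k^\theta+\rho_k^\chi), \tag{9}$$
with an extra factor $(\log2k)^{1+2\chi}$ if $\alpha=1$ and $2\lambda=\min\{1,\chi\}$.

Lemmas 8 and 9 give $\|g_k\|\le\|W_{1,k}\|+V$, where $\|W_{1,k}\|_q\le CG_k$ and $\|V\|_t\le C$. By Hölder's inequality, every real random variable $\xi$ therefore satisfies
$$\|\xi g_k\|_r\le CG_k\|\xi\|_{p/\theta}+C\|\xi\|_{p/\chi}, \tag{10}$$
where $p/0=\infty$. Taking $\xi=1$ deals with any bounded range of $k$. By (10) and Lemma 8(b),
$$\|g_k1\{R>k/2\}\|_r\le Ce^{-ck}. \tag{11}$$

*The case $\alpha<1$.* Let $k$ be large. Put $\mu=\mu_k$, $N_i=2^i\lceil1/\mu\rceil$ and $j_i=k-N_i$. Let $M$ be the largest index with $N_M\le k/2$. Then $N_M>k/4$ and $2^M\le k^{1-\alpha}$. On $\{R\le k/2\}$, (8) gives
$$g_k=W_{j_0,k}+\sum_{i=0}^{M-1}\Phi_{j_i,k}W_{j_{i+1},j_i}+\Phi_{j_M,k}g_{j_M}. \tag{12}$$
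By Lemmas 9 and 10,
$$\|W_{j_0,k}\|_q\le C\mu^{1/2},\qquad \|W_{j_{i+1},j_i}\|_q\le C\mu^{1/2}2^{3i/4},$$
$$\|\Phi_{j_i,k}\|_{p/\theta}\le C\big(e^{-c2^i}+\mu^{\theta/2}2^{-i\theta/4}\big).$$
Hence the first two terms of (12) have $L_r$ norm at most
$$C\mu^{1/2}+C\mu^{(1+\theta)/2}\sum_{i<M}2^{i(3-\theta)/4}.$$
If $\theta\ge3$, the second summand is at most $C\mu^2M\le C\mu^{1/2}$. If $\theta<3$, it is at most
$$Ck^{-\alpha(1+\theta)/2+(1-\alpha)(3-\theta)/4}=Ck^{(3-5\alpha)/4}\rho_k^\theta\le CG_k\rho_k^\theta.$$

Since $N_M>k/4$, Lemma 10 also gives $\|\Phi_{j_M,k}\|_{p/\tau}\le C\rho_k^\tau$ for $\tau=\theta$ and $\tau=\chi$. By (10), the last term of (12) has $L_r$ norm at most $C(G_k\rho_k^\theta+\rho_k^\chi)$. Together with (11), this proves (9).

*The case $\alpha=1$.* Put $x_i=\|g_{2^i}\|_r$ and $\eta=\min\{1,\chi\}/2$. Let $m=2^i$ be large and let $0<\epsilon_i\le1$. With $\Delta_m$ as in Lemma 11,
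$$\|\Phi_{m,2m}\|\le2^{-\lambda}+\epsilon_i+1\{\Delta_m>\epsilon_i\},\qquad P(\Delta_m>\epsilon_i)\le C(2^{-i/2}/\epsilon_i)^p.$$
Lemma 9 gives $\|W_{m,k}\|_q\le Cm^{-1/2}$ for $m\le k\le2m$. Now (8), (10) and (11) yield
$$x_{i+1}\le(2^{-\lambda}+\epsilon_i)x_i+C\epsilon_i^{-\chi}2^{-i\eta}. \tag{13}$$

If $\lambda>\eta$, take $\epsilon_i$ constant with $2^{-\lambda}+\epsilon_i<2^{-\eta}$. Then $x_i\le C2^{-i\eta}$.

If $\lambda\le\eta$, take $\epsilon_i=i^{-2}$. Since $\prod_i(1+2^\lambda i^{-2})<\infty$, iteration of (13) gives
$$2^{i\lambda}x_i\le C\sum_{l=1}^{i}l^{2\chi}2^{l(\lambda-\eta)}.$$
The right side is bounded if $\lambda<\eta$, and is $O(i^{1+2\chi})$ if $\lambda=\eta$.

Finally, for $m\le k\le2m$ we have $\|g_k\|\le\|g_m\|+\|W_{m,k}\|$ on $\{R\le m\}$. With (11), this extends the estimate to all $k$. □

**Proof of Corollary 5** Here $\theta=\delta/r-1$. The inequality $r\le r_*$ is equivalent to
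$$\theta(1+\alpha)/4\ge\alpha/2+\max\{0,3-5\alpha\}/4.$$
Thus $\Gamma_k/\gamma_k$ is bounded if $r<r_*$, or if $r=r_*$ and $\alpha\ne3/5$. For all other $r\le\delta$ it tends to infinity. The positive statements follow from Proposition 2, or from Proposition 3 with $\beta$ large and $\epsilon$ small. The negative statements follow from Proposition 4(ii) with $\epsilon_k=\gamma_k/\Gamma_k$. They extend to $r>\delta$ because $L_r$ norms increase with $r$. □

**Proof of Corollary 6** Let $\alpha>3/5$. Proposition 2 with $r=1$ shows that $g_k\to0$ in probability. For $k\ge j\ge c_0^{1/\alpha}$, (8) gives $\|g_k\|\le\|g_j\|+\|W_{j,k}\|$. Here $g_j\in L_q$, and $\sup_k\|W_{j,k}\|_q\to0$ as $j\to\infty$ by Lemma 9(b). Hence the variables $\|g_k\|^q$ are uniformly integrable, which proves the first claim. The second is Proposition 4(ii) with $r=q$ and $\epsilon_k=1/G_k$. □

**Proof of the upper bound in Proposition 7** We use the following case of a theorem of Móricz [8, Theorem 1]. If $q>2$ and $E|\sum_{j\in J}\xi_j|^q\le(\sum_{j\in J}a_j^2)^{q/2}$ for all intervals $J$, then the largest absolute partial sum over $J$ satisfies the same bound multiplied by a constant $C_q$.

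For $d=1$, the numbers $\Phi_{l+1,k}\in[0,1]$ are non-decreasing in $l$. Summation by parts gives
$$|W_{j,k}|\le\max_{j\le l<k}\Big|\sum_{i=l}^{k-1}\mu_iz_i\Big|,\qquad\text{so}\qquad\|W_{j,k}\|_q\le C\Big(\sum_{l=j}^{k-1}\mu_l^2\Big)^{1/2}.$$
In particular $\|g_k\|_q\le CH_k$, by Lemma 8(c). Moreover $\Phi_{k-N,k}\le\exp(-\mu_k\sum_{l=k-N}^{k-1}A_l')$. Lemma 8(a) and Markov's inequality then give
$$\|\Phi_{k-N,k}\|_{p/\theta}\le e^{-\lambda N\mu_k/2}+CN^{-\theta/2}.$$
Inserting these estimates in (12), we find
$$\|g_k\|_r\le C\mu^{1/2}+C\mu^{(1+\theta)/2}\sum_{i<M}2^{i(1-\theta)/2}+CH_kk^{-\theta/2}.$$
The middle term is $O(\mu^{1/2})$ if $\theta\ge1$. If $\theta<1$, it is at most $Ck^{1/2-\alpha-\theta/2}\le CH_kk^{-\theta/2}$. □

## 4 SUBSIDIARY RESULTS AND THEIR PROOFS

Throughout this section the hypotheses of Proposition 2 or 3 hold, and the exponents are those of (G). The first lemma controls the effect of truncation.

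**Lemma 8** *(a) For all $l$ and all finite intervals $J$,*
$$\Big\|(1+\|A_l'\|)^{1/2}\sum_{j\in J}(A_j'-A_*)\Big\|_p+\Big\|(1+\|A_l'\|)^{1/2}\sum_{j\in J}z_j\Big\|_q\le C|J|^{1/2}.$$

*(b) Under (C3), $R\le c_0^{1/\alpha}$. Under (C3′), $P(R>x)\le C(1+x)e^{-\beta x}$ for $x\ge0$.*

*(c) There is a random variable $V$ with $\|V\|_t\le C$ and $\|g_k-W_{1,k}\|\le V$ for all $k$.*

*Proof* (a) Either tail condition gives $\sum_j\|A_j-A_j'\|_s\le C_s$ for every finite $s\ge1$. Hence $(A_j')$ satisfies (C2) with the original exponents and a larger constant. Under (C3), the extra factor is bounded. Under (C3′), each of its moments is bounded uniformly in $l$, and Hölder's inequality applies because $p$ and $q$ were decreased.

(b) The first claim is immediate. For the second, $P(R>x)\le\sum_jc_0e^{-\beta\max\{x,j\}}$.

(c) Suppose $R>0$. For each $j$, either $\mu_j\|A_j\|\le1$ or $\|A_j\|\le R^\alpha$. By (C1), $\|I-\mu_jA_j\|\le e^{\phi(j/R)}$ in both cases. Since $\phi$ is non-negative and non-increasing, $\sum_j\phi(j/R)\le\kappa R$. Thus every product of consecutive untruncated factors has norm at most $e^{\kappa R}$. This is also true when $R=0$.

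For $k\le\max\{1,\lceil R\rceil\}$ it follows that
$$\|g_k-W_{1,k}\|\le2e^{\kappa R}\Big(\|g_1\|+\sum_{j<R}\|z_j\|\Big)\le V,$$
where
$$V=2(1+R^2)e^{\kappa R}\Big(\|g_1\|+\sum_{j\ge1}j^{-2}\|z_j\|\Big).$$
After that time, the difference $g_k-W_{1,k}$ is multiplied at each step by the contraction $I-\mu_kA_k'$, so the bound persists. The last factor of $V$ is in $L_q$ by (C2). By (b), $(1+R^2)e^{\kappa R}$ is bounded under (C3), and is in $L_s$ for all $s<\beta/\kappa$ under (C3′). Hölder's inequality completes the proof. □

The next two lemmas use the elementary inequality
$$\|(I-B)u\|^2\le\|u\|^2-\|B^{1/2}u\|^2\qquad\text{for symmetric }B\text{ with }0\le B\le I. \tag{14}$$

**Lemma 9** *(a) If $N=k-j\ge1$, then $\|W_{j,k}\|_q\le C(\mu_j^{5/4}N^{3/4}+\mu_jN^{1/2})$.*

*(b) $\|W_{1,k}\|_q\le CG_k$. If $\alpha>3/5$, then $\sup_{k\ge j}\|W_{j,k}\|_q\le Cj^{(3-5\alpha)/4}$.*

*Proof* Partition $\{j,\dots,k-1\}$ into intervals $Q$, called blocks. Put $S_Q=\sum_{i\in Q}\mu_iz_i$, and for $l\in Q$ put $S_l=\sum_{i\in Q,\,i<l}\mu_iz_i$.

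For a unit vector $e$, let $u_l=\Phi_{l+1,k}^Te$. Then $u_{l-1}=(I-\mu_lA_l')u_l$, so (14) gives
$$\|u_l\|\le1,\qquad\sum_{l=j}^{k-1}\mu_l\langle A_l'u_l,u_l\rangle\le1.$$
Summation by parts on a block gives
$$\sum_{i\in Q}\langle u_i,\mu_iz_i\rangle=\langle u_{\max Q},S_Q\rangle-\sum_{l\in Q}\mu_l\langle A_l'u_l,S_l\rangle.$$
Sum over the blocks, apply the Cauchy–Schwarz inequality, and take the supremum over $e$. This yields the pathwise bound
$$\|W_{j,k}\|\le Y+Z^{1/2},\qquad Y=\sum_Q\|S_Q\|,\quad Z=\sum_{l=j}^{k-1}\mu_l\|A_l'\|\,\|S_l\|^2. \tag{15}$$

Suppose all blocks have length $n$, except that the last may be shorter. We allow $n>N$. As the gains decrease, Lemma 8(a) and summation by parts give
$$\|S_Q\|_q\le C\mu_j|Q|^{1/2},\qquad\big\|\,\|A_l'\|^{1/2}S_l\big\|_q\le C\mu_jn^{1/2}.$$
Minkowski's inequality in $L_q$ and in $L_{q/2}$ then gives
$$\|Y\|_q\le C\mu_j(Nn^{-1/2}+N^{1/2}),\qquad\|Z\|_{q/2}\le C\mu_j^3Nn. \tag{16}$$
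The choice $n=\lceil(N/\mu_j)^{1/2}\rceil$ proves (a).

For $k\le2j$, part (a) gives $\|W_{j,k}\|_q\le Cj^{(3-5\alpha)/4}$, because $1/2-\alpha\le(3-5\alpha)/4$. For general $k$, split at the times $2^ij$ and use $\|\Phi_{l,k}\|\le1$ to obtain
$$\|W_{j,k}\|_q\le C\sum_{i\ge0:\ 2^ij<k}(2^ij)^{(3-5\alpha)/4}.$$
This proves (b) when $\alpha\ne3/5$.

Let $\alpha=3/5$, and let $\Lambda\le C\log2k$ be the number of non-empty windows $[2^i,2^{i+1})\cap[1,k)$. Cut window $i$ into blocks of length $\lceil\Lambda^{1/2}2^{4i/5}\rceil$, and apply (15) once to all of $[1,k)$. By (16), window $i$ contributes at most $C(\Lambda^{-1/4}+2^{-i/10})$ to $\|Y\|_q$ and at most $C\Lambda^{1/2}$ to $\|Z\|_{q/2}$. Hence $\|W_{1,k}\|_q\le C\Lambda^{3/4}$. □

**Lemma 10** *Fix $0\le\tau\le p$. For integers $k,N$ with $1/\mu_k\le N\le k/2$,*
$$\|\Phi_{k-N,k}\|_{p/\tau}\le C\big(e^{-cN\mu_k}+(\mu_k/N)^{\tau/4}\big).$$

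*Proof* The case $\tau=0$ is trivial, so let $s=p/\tau<\infty$.

We begin with the classical block inequality. If $B_1,\dots,B_n$ are symmetric, $0\le B_l\le I$, $\sum B_l\ge aI$ and $\sum\|B_l\|\le b$, then
$$\|(I-B_n)\cdots(I-B_1)\|^2\le1-\frac a{(1+b)^2}. \tag{17}$$
To see this, let $\|u_1\|=1$, $u_{l+1}=(I-B_l)u_l$ and $D=\sum\|B_l^{1/2}u_l\|^2$. The Cauchy–Schwarz inequality gives $\|u_l-u_1\|^2\le bD$. Therefore
$$\sqrt a\le\Big(\sum\|B_l^{1/2}u_1\|^2\Big)^{1/2}\le\sqrt D+b\sqrt D.$$
Since $\|u_{n+1}\|^2\le1-D$ by (14), we obtain (17).

Write $\mu=\mu_k$ and $\Phi=\Phi_{k-N,k}$. The gains appearing in $\Phi$ lie in $[\mu,2\mu]$. For an integer $n\in[1/\mu,N]$, take $\lfloor N/n\rfloor\ge N/(2n)$ disjoint blocks of length $n$ in $[k-N,k)$. Call a block $Q$ good if $\|\sum_Q(A_l'-A_*)\|\le\lambda n/2$. On a good block,
$$\sum_Q\mu_lA_l'\ge\frac{\lambda n\mu}2I,\qquad\sum_Q\mu_l\|A_l'\|\le2\mu\operatorname{tr}\sum_QA_l'\le Cn\mu.$$
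By (17) and $n\mu\ge1$, the product over a good block has norm at most $e^{-c/(n\mu)}$.

By Lemma 8(a), each block is bad with probability at most $Cn^{-p/2}$. Markov's inequality, applied to the proportion of bad blocks, shows that at least half the blocks are good outside an event of probability $Cn^{-p/2}$. Thus, for a fixed $c_1>0$,
$$P\big(\|\Phi\|>e^{-c_1N/(n^2\mu)}\big)\le Cn^{-p/2}. \tag{18}$$

Put $n_0=(N/\mu)^{1/2}$, $m=\lfloor\log_4(N\mu)\rfloor$ and $a_i=\exp(-c_14^{i-1})$. For $0\le i\le m$, the integer $n=\lceil2^{-i}n_0\rceil$ lies in $[1/\mu,N]$ and is at most $2^{1-i}n_0$. So (18) gives $P(\|\Phi\|>a_i)\le C2^{ip/2}n_0^{-p/2}$. Consequently,
$$E\|\Phi\|^s\le P(\|\Phi\|>a_0)+\sum_{i=1}^ma_{i-1}^sP(\|\Phi\|>a_i)+a_m^s\le Cn_0^{-p/2}+e^{-sc_1N\mu/16}.$$
Taking $s^{\text{th}}$ roots proves the lemma. □

**Lemma 11** *Let $\alpha=1$, and let $m\ge\|A_*\|$ be an integer. Then $\|\Phi_{m,2m}\|\le2^{-\lambda}+\Delta_m$, where $\|\Delta_m\|_p\le Cm^{-1/2}$.*

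*Proof* Put $F_l=\prod_{i=m}^{l-1}(I-A_*/i)$. Then
$$\|F_l\|\le1,\qquad\|F_{2m}\|\le2^{-\lambda},\qquad\sum_{l=m}^{2m-1}\|F_{l+1}-F_l\|\le\|A_*\|.$$
For a coordinate vector $e$, telescoping gives
$$(\Phi_{m,2m}-F_{2m})e=\sum_{l=m}^{2m-1}\mu_l\Phi_{l+1,2m}\tilde z_l,\qquad\tilde z_l=(A_*-A_l')F_le.$$
By summation by parts and the first bound in Lemma 8(a), the sequence $\tilde z$ satisfies the second bound of Lemma 8(a) on subintervals of $[m,2m)$, with $p$ in place of $q$. That bound is the only property of $z$ used in Lemma 9(a). Hence the displayed vector has $L_p$ norm at most $Cm^{-1/2}$. Take $\Delta_m=\|\Phi_{m,2m}-F_{2m}\|$ and sum over $e$. □

## 5 DATA ATTAINING THE BOUNDS

In this section $p,q$ have their original values, $A_*=\lambda I$ and $h_1=h_*=0$. The $\sigma_j$ are independent symmetric signs, independent of all other random choices.

We use Khintchine's inequality $E|\sum a_j\sigma_j|\ge c(\sum a_j^2)^{1/2}$. We also use the Marcinkiewicz–Zygmund inequality in the form
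$$\Big\|\sum\xi_i\Big\|_s\le C\Big(\sum\|\xi_i\|_s^2\Big)^{1/2},\qquad s\ge2, \tag{19}$$
for independent centred random vectors or matrices of a fixed size.

For Proposition 4 it suffices to take $d=2$. In any further coordinates we use the matrix $\lambda I$ and zero noise.

Let $v_l$ be unit vectors in the plane, and let $w_l$ be $v_l$ rotated through $\pi/2$. Suppose $v_{l+1}$ is $v_l$ rotated through an angle $\omega_l$. Put
$$\Psi_{j,k}=(I-2\lambda\mu_{k-1}w_{k-1}w_{k-1}^T)\cdots(I-2\lambda\mu_jw_jw_j^T),\qquad\Psi_{k,k}=I.$$
The next lemma says that these products carry $v_j$ along with the rotation, provided it is slow enough.

**Lemma 12** *There are $C,\epsilon_0>0$, depending only on $\alpha$ and $\lambda$, such that $\|\Psi_{j,k}\|\le C$ and, if $\mathcal E=\sum_{l=1}^{k-1}\omega_l^2/\mu_l\le\epsilon_0$, then*
$$\langle v_k,\Psi_{j+1,k}v_j\rangle\ge\tfrac12\qquad\text{for }1\le j<k. \tag{20}$$

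*Proof* Only a bounded number of indices have $2\lambda\mu_l>1$, which gives the first claim. Write $\Psi_{j,l}v_j=\xi_lv_l+\zeta_lw_l$. Both coefficients are bounded, and (14) at the remaining indices gives $\sum_l\mu_l\zeta_l^2\le C$. We have $\xi_j=1$ and
$$\xi_{l+1}=\xi_l\cos\omega_l+(1-2\lambda\mu_l)\zeta_l\sin\omega_l.$$
Hence
$$|\xi_k-1|\le C\sum_{l=j}^{k-1}(\omega_l^2+|\omega_l\zeta_l|)\le C(\mathcal E+\mathcal E^{1/2}).$$
Finally $\Psi_{j,k}v_j=\Psi_{j+1,k}v_j$, because $v_j\perp w_j$. □

**Proof of Proposition 4(i)** It is enough to attain each of the two terms of $\Gamma_k$.

*The term $\gamma_k$.* Take $A_j=\lambda I$ and $b_j=\sigma_je_1$. The coefficient of $\sigma_je_1$ in $h_k$ is $\mu_j\prod_{l=j+1}^{k-1}(1-\lambda\mu_l)$. It is at least $c\mu_k$ for $k-k^\alpha/2\le j<k$. If $\alpha=1$ and $\lambda<1/2$, the coefficient for $j=1$ is at least $ck^{-\lambda}$. Khintchine's inequality gives $\|h_k\|_r\ge c\gamma_k$.

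*The construction for $G_k\rho_k^\theta$.* Let $K$ be a large constant, and put
$$n=\lceil Kk^{(1+\alpha)/2}\rceil,\qquad\varpi=n^{-p/2},\qquad\text{so that}\quad\varpi^{1/r-1/q}\ge c\rho_k^\theta.$$
Divide time into consecutive blocks of length at most $n$, specified below. Let $n(j)$ be the length of the block containing $j$.

At the first points of the blocks, let the $v_j$ be independent and uniform on the unit circle. Between two consecutive first points, let $v_j$ turn counterclockwise in equal steps through a total angle less than $2\pi$. Then $|\omega_j|\le2\pi/n(j)$. By rotation invariance, every $v_j$ is uniform.

Let $\Omega_0$ be an independent event of probability $\varpi$, and define
$$(A_j,b_j)=\begin{cases}(2\lambda w_jw_j^T,\ \varpi^{-1/q}a_jv_j)&\text{on }\Omega_0,\\(\lambda I,\ 0)&\text{off }\Omega_0,\end{cases} \tag{21}$$
where either $a_j=n(j)^{-1/2}$ for all $j$, or $a_j=\sigma_j$ for all $j$.

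These data are admissible. Only (C2w) needs proof. Given $\Omega_0$, the sums of $f_j(A_j-A_*)$ over the even-numbered blocks are independent and centred, as are those over the odd-numbered blocks. The sum over a block $Q$ has norm at most $\lambda n^{1/2}(\sum_Qf_j^2)^{1/2}$. So (19) gives
$$\Big\|\sum f_j(A_j-A_*)\Big\|_p\le C\varpi^{1/p}n^{1/2}\Big(\sum f_j^2\Big)^{1/2}=C\Big(\sum f_j^2\Big)^{1/2}.$$
If $a_j=n(j)^{-1/2}$, the same argument applies to $b_j$, since $\|\sum_Qf_ja_jv_j\|\le(\sum_Qf_j^2)^{1/2}$. If $a_j=\sigma_j$, apply (19) conditionally on $\Omega_0$ and $(v_j)$.

On $\Omega_0$ we have
$$h_k=\varpi^{-1/q}\sum_{j=1}^{k-1}\mu_ja_j\Psi_{j+1,k}v_j. \tag{22}$$

*The case $\alpha\ne3/5$.* Partition $\mathbb Z$ into blocks of length $n$, with an independent shift that is uniform on $\{0,\dots,n-1\}$. The data are then strictly stationary, and the preceding bounds hold conditionally on the shift. Also
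$$\mathcal E\le4\pi^2k^{1+\alpha}/n^2\le4\pi^2/K^2,$$
so (20) holds when $K$ is large.

If $\alpha<3/5$, take $a_j=n^{-1/2}$. By (20) and (22),
$$\|h_k\|_r\ge\tfrac12\varpi^{1/r-1/q}n^{-1/2}\sum_{j<k}\mu_j\ge c\rho_k^\theta k^{(3-5\alpha)/4}.$$

If $\alpha>3/5$, take $a_j=\sigma_j$. Averaging over $\sigma_2,\sigma_3,\dots$ leaves only the first term of (22). Jensen's inequality and (20) give $\|h_k\|_r\ge\frac12\varpi^{1/r-1/q}\ge c\rho_k^\theta$.

*The case $\alpha=3/5$.* Put $\Lambda=\log k$ and
$$\nu(j)=K\min\big\{\Lambda^{1/2}\max(j,\sqrt k)^{4/5},\ k^{4/5}\big\}.$$
Starting at time $1$, give the block that begins at $j$ the length $\lceil\nu(j)\rceil\le n$. For large $k$ this length is at most $\max(j,\sqrt k)$. It follows that $\nu(j)/2\le n(j)\le2\nu(j)$ for all $j$. Hence
$$\mathcal E\le\frac{16\pi^2}{K^2}\sum_{j<k}\Big(\frac1{\Lambda j}+\frac{j^{3/5}}{k^{8/5}}\Big)\le\frac{48\pi^2}{K^2},$$
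and (20) again holds for large $K$. With $a_j=n(j)^{-1/2}$ we obtain
$$\|h_k\|_r\ge c\rho_k^\theta\sum_{\sqrt k\le j<k}\frac{1}{\Lambda^{1/4}j}\ge c\rho_k^\theta\Lambda^{3/4}.\qquad\square$$

**Proof of Proposition 4(ii)** Choose large $k_1<k_2<\cdots$ with $2^{-i}/\epsilon_{k_i}\to\infty$. Call the data from part (i) for time $k_i$ the $i^{\text{th}}$ model. Selecting the $i^{\text{th}}$ model with probability $2^{-i}$ gives admissible data with $\|h_{k_i}\|_r\ge c2^{-i}\Gamma_{k_i}$. This proves the first claim.

For $\alpha\ne3/5$ every model is strictly stationary, and we obtain ergodic data by concatenating independent segments. A segment has type $i$ with probability proportional to $2^{-i}/k_i$, and then consists of $2k_i$ consecutive terms of a fresh copy of the $i^{\text{th}}$ model. The mean segment length is finite. The stationary version of the concatenation is a factor of a tower of integrable height over a Bernoulli shift, so it is ergodic.

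Given their types and positions, the segments are independent and each is admissible. By (19), the concatenation is admissible with a larger $c_0$.

Time $1$ lies in the first half of a segment of type $i$ with probability $2^{-i-1}$. Given this event, the first $k_i$ data have the law of the $i^{\text{th}}$ model. Thus $\|h_{k_i}\|_r\ge c2^{-i-1}\Gamma_{k_i}$. □

**Proof of Proposition 4(iii)** Use (21) with blocks of length $n$ and $a_j=\sigma_j$. Put $L=\beta^{-1}\log(1/\varpi)$ and $m=\lfloor2^{-1/\alpha}L\rfloor$. On $\Omega_0$, replace $A_2,\dots,A_m$ by $L^\alpha I$.

Condition (C3′) holds uniformly in $k$ because $\varpi e^{\beta L}=1$. The $L_p$ norms of the changes sum to at most $m(L^\alpha+2\lambda)n^{-1/2}$, which tends to zero. So (C2w) also holds uniformly in $k$.

On $\Omega_0$, the product of the altered factors is a scalar of absolute value
$$\exp\sum_{j\ge2}\phi(j/L)\ge\exp\Big(L\int_{2/L}^\infty\phi(x)\,dx\Big)=\varpi^{-\kappa/\beta+o(1)}.$$
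Since $\|v_1-v_m\|\le2\pi m/n\to0$, Lemma 12 gives $\|\Psi_{m+1,k}v_1\|\ge1/4$ for large $k$. Averaging over $\sigma_2,\sigma_3,\dots$ as before, we find
$$\|h_k\|_r\ge\tfrac14\varpi^{1/r-1/q-\kappa/\beta+o(1)}=k^{o(1)}\rho_k^\psi.\qquad\square$$

**Proof of the lower bound in Proposition 7** The example for $\gamma_k$ above also works when $d=1$. For the other term, let $P(\Omega_0)=\varpi=k^{-p/2}$, and let $(\sigma_i')$ be a second independent sequence of signs. On $\Omega_0$ put
$$A_j=\lambda(1+\sigma'_{\lceil j/k\rceil}),\qquad b_j=\varpi^{-1/q}\sigma_j.$$
Off $\Omega_0$ put $A_j=\lambda$ and $b_j=0$. These data are admissible by (19). On $\Omega_0\cap\{\sigma_1'=-1\}$ we have $h_k=\varpi^{-1/q}\sum_{j<k}\mu_j\sigma_j$. Khintchine's inequality gives $\|h_k\|_r\ge cH_kk^{-\theta/2}$. □

**Remark 13** Let $p=q=r=2$ and $\alpha<3/5$. In (21) we then have $\varpi=1/n$, $\|A_j\|\le2\lambda$ and $\|b_j\|\le1$. The covariances of the entries are at most $C/n$ in absolute value and vanish beyond lag $2n$. Their absolute sums are therefore bounded uniformly in $k$.

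In the concatenation of these models, the absolute covariance at any lag is at most the average of those of the models, with weights $2^{-i}$. Taking $\epsilon_k=1/G_k$, we obtain bounded, stationary, ergodic data with absolutely summable covariances and $\sup_kE\|h_k\|^2=\infty$.

**Remark 14** For $1/3\le\alpha<3/5$, the term $G_k\rho_k^\theta$ is also attained by LMS data (2), with bounded regressors and with responses bounded in $L_q$. Start from (21) with $\lambda=1/2$ and $a_j=n^{-1/2}$, and put $\varepsilon=(4\sum_{j<k}\mu_j)^{-1}$. On $\Omega_0$, choose $(X_j,y_j)$ by an independent fair coin from
$$\big(\sqrt\varepsilon\,v_j,\ 2\varpi^{-1/q}(n\varepsilon)^{-1/2}\big)\qquad\text{and}\qquad\big(\sqrt{2-\varepsilon}\,w_j,\ 0\big).$$
Off $\Omega_0$, choose it in the same way from $(e_1,0)$ and $(e_2,0)$. Then $\|X_j\|\le\sqrt2$ and $\|y_j\|_q\le Ck^{(1-3\alpha)/4}\le C$.

Averaging over the coins turns $(X_jX_j^T,X_jy_j)$ into $((1-\varepsilon)A_j+\varepsilon A_*,\,b_j)$. The deviations from these averages are conditionally independent and centred, with norms at most $2$ and $\|b_j\|$ respectively. So (C2w) follows from (19).

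The coin average of $h_k$ solves (1) for the averaged data. All factors are contractions, so on $\Omega_0$ the products differ from $\Psi_{j+1,k}$ by at most $\varepsilon\sum_{l<k}\mu_l=1/4$. Thus (20) holds with $1/4$ in place of $1/2$, and Jensen's inequality gives $\|h_k\|_r\ge cG_k\rho_k^\theta$. Concatenation as in Proposition 4(ii) then gives stationary ergodic LMS data for which $h_k$ is unbounded in $L_q$.
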